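# Tarski's Axioms with Differential Equations: Local Completeness and Relative Bounded Completeness for Stability Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deductive stability proofs for ordinary differential equations (ODEs) end in real arithmetic. For polynomial models, the ordered field axioms and the least upper bound schema prove every true arithmetic premise. This paper shows how far that guarantee extends to exp, sin, cos and all other Noetherian functions when only their defining differential equations are added as axioms.

i) For functions with rational initial values, restricted to a compact box, the axioms prove every true first-order sentence relative to identities between constants. For exp, sin and cos, Schanuel's conjecture makes those identities unnecessary.

ii) For local formulas, with any quantifier alternation and any parameters, the axioms unconditionally prove an equivalence with a computable polynomial condition on function values.

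iii) Differential dynamic logic with these axioms derives asymptotic stability from an exact condition at the equilibrium whenever a non-strict Noetherian Lyapunov function is given.

These results come from one transfer principle for nonstandard models of the axioms.

## 1 Introduction

A pendulum balanced on its tip is governed by $\sin\theta$, and its energy contains $\cos\theta$. A proof that some controller stabilizes it must eventually compare these functions with polynomials. Tan and Platzer [TP21] specify stability in differential dynamic logic (dL) and derive Lyapunov's rules from its axioms, leaving premises of real arithmetic. For polynomial models nothing is lost in that last step, because Tarski's axioms are complete. Their pendulum, however, is linearized, since trigonometric premises fall outside Tarski's theory. Later work introduces such functions through their differential equations [GTMP22]. What do those equations suffice to prove?

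They cannot prove everything, because the unrestricted sine defines the integers. But the premises of stability proofs usually concern a bounded region, and often just a sufficiently small neighborhood of an equilibrium. They are hard for other reasons. They contain alternating quantifiers, and their inequalities are typically tight on a whole surface, so numerical approximation does not settle them.

This paper shows that the obvious axioms are enough for such premises, apart from identities between individual numbers. The key insight is that a nonstandard model of the axioms has no freedom on an infinitesimal neighborhood. Once the function values at its center are fixed, the differential equations determine every first-order property there. The proof uses a Darboux inequality to turn formal power series identities into identities in the model, and then eliminates quantifiers by monomialization.

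The closest earlier completeness theorem, due to Berarducci and Gallinaro [BG26], treats the exponential function under Schanuel's conjecture. Section 3 treats every Noetherian chain on a compact box, isolates the identities that have to be assumed, and shows that local formulas need none. It also answers the question of polynomial boundedness left open in [BG26]. Section 4 turns these results into stability proofs. All proofs are in Appendices A and B.

## 2 Background: Noetherian Functions in Differential Dynamic Logic

**Syntax and Semantics.** Let $U\subseteq\mathbb R^\ell$ be an open box with rational or infinite endpoints. A *Noetherian chain* is an analytic map $h:U\to\mathbb R^r$ with

$$\partial_i h_j=P_{ij}(x,h(x)),\qquad P_{ij}\in\mathbb Q[x,y].\tag{1}$$

Examples are $(\exp,\sin,\cos)$ and any solution of a polynomial ODE with rational coefficients. *Extended terms* are built from variables, rationals, $+$, $\cdot$ and the $h_j$. A *Noetherian polynomial* in $z_1,\dots,z_m$ is a polynomial in the $z_i$ and in terms $h_j(z_{i_1},\dots,z_{i_\ell})$. Noetherian polynomials are closed under partial derivatives.

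**Axioms.** The first-order theory $T$ consists of the ordered field axioms and:

- **Sup:** every nonempty definable set that is bounded above has a least upper bound (a schema);
- **Diff:** $h$ is continuous on $U$ and has the partial derivatives (1).

The theory $T$ fixes no values of $h$. If $h(a_0)=p_0$ for rational tuples $a_0\in U$ and $p_0$, then **Init** denotes that equation.

Models of $T$ are real closed. Their definable functions satisfy the intermediate value, extreme value, mean value, Taylor and implicit function theorems [Mil01, Ser08].

**Proof Calculus.** For chains with $U=\mathbb R^\ell$, let $\mathrm{dL}_T$ be the calculus of [TP21, Appendix A] over extended terms, with differentials given by (1) as in [PT20]. Its arithmetic rule closes the first-order consequences of $T$. For an ODE $x'=f(x)$, the specifications of [TP21] are

$$\mathrm{Stab}\equiv\forall\varepsilon{>}0\,\exists\delta{>}0\,\forall x\,\big(\|x\|^2<\delta^2\to[x'=f(x)]\,\|x\|^2<\varepsilon^2\big),$$

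$$\mathrm{AStab}\equiv\mathrm{Stab}\wedge\exists\delta{>}0\,\forall x\,\big(\|x\|^2<\delta^2\to\forall\varepsilon{>}0\,\langle x'=f(x)\rangle[x'=f(x)]\,\|x\|^2<\varepsilon^2\big).$$

Write $\mathcal L$ for the Lie derivative. Three principles of [TP21] are used below.

- Rule $\mathrm{Lyap}_\ge$ derives Stab from
$$f(0)=0\wedge V(0)=0\wedge\exists\gamma{>}0\,\forall x\,\big(0<\|x\|^2\le\gamma^2\to V>0\wedge\mathcal LV\le0\big).\tag{W}$$
- Axiom SAttr says that, under Stab, the inner box modality in AStab can be dropped.
- Rule $\mathrm{SP}_c$ proves that a goal is reached if, until then, the solution stays in a compact set on which some term has positive Lie derivative.

The arithmetic steps in the derivations of the first two use only continuity and extreme values, so they are available in $T$. The third is sound for extended terms by the same compactness argument as for polynomials.

**Example 1 (Pendulum).** The inverted pendulum with proportional-derivative control, without linearization, is
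$$\theta'=\omega,\qquad\omega'=a\sin\theta-k_1\theta-(b+k_2)\omega .$$
Its energy $V=\tfrac12\omega^2+\tfrac12k_1\theta^2+a(\cos\theta-1)$ satisfies $\mathcal LV=-(b+k_2)\omega^2$.

## 3 Completeness of the Axioms

This section states the transfer principle and derives completeness from it, first on bounded domains and then locally.

### 3.1 A Transfer Principle

A *frame* of a model $K$ of $T$ is a real closed subfield $k$ whose convex hull $\mathcal O$ is not all of $K$ and satisfies $\mathcal O=k+\mathfrak m$. Here $\mathfrak m$ is the maximal ideal of $\mathcal O$, whose elements are called *infinitesimals*.

**Theorem 2 (Transfer).** *Let $K,K^*$ be models of $T$ with a common frame $k$. Let $\Lambda\subseteq U(k)$ be a set on which their interpretations of $h$ agree and take values in $k^r$. In both models, replace $h$ by $0$ outside $\Lambda+\mathfrak m^\ell$. For any positive infinitesimals $\gamma,\gamma^*$, the structures $(K,h,\gamma)$ and $(K^*,h,\gamma^*)$ satisfy the same sentences with parameters in $k$.*

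Neither model is assumed to be o-minimal, and $k$ need not be archimedean.

### 3.2 Bounded Sentences

Fix a compact rational box $B\subseteq U$. Let $h_B$ equal $h$ on $B$ and $0$ elsewhere. A sentence is *bounded* if it uses $h$ only through $h_B$. Its quantifiers are unrestricted.

An *identity* is a true sentence
$$\forall z\in D\ \big(g_1(z)=\dots=g_m(z)=0\to g(z)=0\big).$$
Here $g,g_1,\dots,g_m$ are Noetherian polynomials over $\mathbb Q$ in $m$ variables, and $D$ is a compact rational box in their domain. The map $(g_1,\dots,g_m)$ must have exactly one zero in $D$, which is interior and nonsingular. Thus an identity says that one particular constant is zero. Let **Id** be the set of identities.

**Theorem 3 (Relative bounded completeness).** *For a Noetherian chain with rational initial values, a bounded sentence is true over $\mathbb R$ iff it is provable from $T+\mathrm{Init}+\mathrm{Id}$.*

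Consequently, $T+\mathrm{Init}$ proves all true bounded sentences, for all $B$, exactly when it proves all identities. Nested quantifiers, tangencies along curves and functional equations add no further obstruction.

Schanuel's conjecture says that $\mathbb Q(z,e^z)$ has transcendence degree at least $m$ whenever $z_1,\dots,z_m\in\mathbb C$ are linearly independent over $\mathbb Q$.

**Theorem 4 (Elementary functions).** *Assume Schanuel's conjecture. For the chain $(\exp,\sin,\cos)$ with its values at $0$, the theory $T+\mathrm{Init}$ proves every true bounded sentence.*

### 3.3 Local Formulas

Let $\varphi(c)$ be a first-order formula whose free variables $c$ include $\ell$-tuples $a^1,\dots,a^s$, called *base points*. Its *localization* $\varphi^\gamma$ replaces $h$ by the function that equals $h$ within distance $\gamma$ of a base point and is $0$ elsewhere. Put $p=(c,h(a^1),\dots,h(a^s))$.

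**Theorem 5 (Local completeness).** *From (1) and $\varphi$ one can compute a quantifier-free polynomial formula $\Theta$ and a positive semialgebraic function $\varrho$ such that*
$$T\vdash\ a^1,\dots,a^s\in U\ \wedge\ 0<\gamma<\varrho(p)\ \to\ \big(\varphi^\gamma(c)\leftrightarrow\Theta(p)\big).$$

This needs no identities, initial values or conjectures. One formula $\Theta$ works for all parameter values and all solutions of (1) on $U$.

The transfer principle also constrains the nonstandard models themselves. Berarducci and Gallinaro prove model completeness for the theory in the next corollary and leave its polynomial boundedness open [BG26, Section 1].

**Corollary 6 (Polynomial boundedness).** *Let $K$ be an ordered field satisfying Sup, with a function $e$ such that $e(0)=1$, $e'=e$ on $(-1,1)$, and $e=0$ elsewhere. Every function $K\to K$ definable in $(K,e)$ is eventually bounded in absolute value by $x^N$ for some $N\in\mathbb N$.*

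## 4 Stability Proofs

Let $U=\mathbb R^\ell$, and let $f(x,c)$ and $V(x,c)$ be given by extended terms with parameters $c$. The *values at the origin* are $c$ together with $e(0,c)$ and $h(e(0,c))$, for every tuple $e$ to which $h$ is applied in $f$ or $V$.

**Theorem 7 (Exact stability conditions).** *One can compute quantifier-free polynomial formulas $\Theta_0,\Theta_1$ in the values at the origin such that:*

1. *$T$ proves $(\mathrm W)\leftrightarrow\Theta_0$.*
2. *$\mathrm{dL}_T$ proves $\Theta_0\wedge\Theta_1\to\mathrm{AStab}$.*
3. *For all real parameter values satisfying (W), AStab implies $\Theta_1$.*

*Statement 1 also holds, with other formulas, for the premises of the strict and exponential rules $\mathrm{Lyap}_>$ and $\mathrm{Lyap}_{\mathrm E}$ of [TP21].*

When Init fixes all values of $h$ that occur, $\Theta_0$ and $\Theta_1$ become polynomial conditions on $c$. Then, given a non-strict Lyapunov function, $\mathrm{dL}_T$ with Init proves every true claim of asymptotic stability over a rationally defined semialgebraic parameter set.

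For many physical systems the energy is the only input needed. Call $V$ *dissipative* if $f(0)=0$, $V(0)=0$ and, near the origin, $\mathcal LV\le0$ and $V$ is constant only along equilibrium solutions. Potentials of gradient systems and energies of fully damped mechanical systems are examples.

**Corollary 8 (Dissipative systems).** *For parameter values at which $V$ is dissipative, AStab holds iff $\Theta_0\wedge\Theta_1$ holds.*

**Example 9 (Pendulum, continued).** Let $a>0$ and $b+k_2>0$ in Example 1. The energy is dissipative, and $\Theta_0\wedge\Theta_1$ is equivalent to $k_1\ge a$. At $k_1=a$ the potential is $a\theta^4/24+O(\theta^6)$, so the pendulum is asymptotically stable although its linearization is not.

Premises about a prescribed region are covered by Theorems 3 and 4, under their hypotheses. If states and parameters range over a compact rational box, Lemmas 10 and 15 bound all arguments of $h$. Such a premise is therefore provably equivalent to a bounded sentence for a large enough $B$.

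## 5 Related Work

**Axioms for Transcendental Functions.** Macintyre and Wilkie [MW96] prove that the real exponential field is decidable under Schanuel's conjecture. The proof of Theorem 4 uses their way of applying the conjecture. Berarducci and Gallinaro [BG26] show, under the same conjecture, that Sup and the differential equation axiomatize that field. Their argument uses Ax's theorem and the o-minimality of all models. Theorem 2 uses neither, so it applies to arbitrary chains. Unlike [BG26], this paper does not treat the unrestricted exponential.

**Noetherian and Quasianalytic Geometry.** Over $\mathbb R$, effective Łojasiewicz inequalities [BN15], effective o-minimality and model completeness [Bin24], and effective Weierstrass division [vdH19] are known for these functions. They provide other routes to algorithms for local questions. The contribution here is provability from Sup and Diff.

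Several techniques are borrowed. Lemma 11 starts from Wilkie's desingularization method [Wil96]. It then uses regular singular equations, which are also central to [Bin24], and the Darboux argument of [PT20]. Lemma 13 is a pointwise form of the monomialization in [BM88, RSW03]. The case distinction in Lemma 14 follows valuation-theoretic quantifier elimination for analytic functions [DMM94]. Quantifier elimination for quasianalytic classes over $\mathbb R$ is due to Rambaud [Ram06] and Rolin and Servi [RS15].

**Formal Verification of Stability.** Completeness of dL is known for Noetherian invariants relative to their arithmetic [PT20], and for open properties of compact initial value problems [PQ25]. Numerical stability rules relax the conditions near the equilibrium [GKD+19]. The proof of Theorem 7 uses higher Lie derivatives as in [LZZ12], combined as in the nested Matrosov theorem [LPPT05]. Some hypothesis such as (W) is necessary for computing exact conditions, since stability and asymptotic stability are undecidable for polynomial ODEs [Kor26, SLL26].

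## 6 Conclusion

The least upper bound schema and the defining differential equations reduce all local Noetherian formulas to polynomial arithmetic. On compact boxes they are complete relative to identities between constants. Two questions remain: i) whether $T+\mathrm{Init}$ proves all identities, and ii) how long the proofs must be, since the algorithm of Theorem 5 is a proof search with no complexity bound.

## A Proof of the Transfer Principle

Fix $K,k,\Lambda$ as in Theorem 2, and let $v$ be the valuation of $\mathcal O$. "Smooth" means having continuous derivatives of every standard order. A germ is *flat* if its Taylor series is zero.

### A.1 Formal Identities Hold in Every Model

Let $\mathcal S_n$ consist of the smooth functions $\mathfrak m^n\to\mathcal O$ that are definable on each closed box in $\mathfrak m^n$ and whose derivatives all take values in $\mathcal O$. By the mean value theorem, such a function is constant modulo $\mathfrak m$. The class is closed under ring operations and derivatives. By the extreme value theorem, it is also closed under composition with tuples that vanish at $0$.

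**Lemma 10.**

1. *If $\lambda\in U(k)$ and $h(\lambda)\in\mathcal O^r$, the components of $h(\lambda+\cdot)$ lie in $\mathcal S_\ell$.*
2. *If $F\in\mathcal S_{n+1}$, $F(0)\in\mathfrak m$ and $\partial_yF(0)\notin\mathfrak m$, then $F(x,y)=0$ has a unique solution $y=\phi(x)\in\mathfrak m$, and $\phi\in\mathcal S_n$.*
3. *If $F\in\mathcal S_n$ vanishes on $x_1=0$, then $G=F/x_1$ extends to a member of $\mathcal S_n$. On $x_1=0$ it satisfies $\partial^\beta G=\partial_1\partial^\beta F/(\beta_1+1)$.*

*Proof.* (1) Suppose $\|h-h(\lambda)\|$ reaches $1$ on an infinitesimal segment from $\lambda$. Up to the first such point, Diff bounds the derivatives by an element of $\mathcal O$. This contradicts the mean value theorem. Higher derivatives are polynomials in $x$ and $h$.

(2) The function $F(x,\cdot)$ is strictly monotone and has a zero with $|y|\le2|F(x,0)/\partial_yF(0)|$. The usual formulas give the derivatives of $\phi$.

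(3) For $x_1\ne0$, the function $x_1^{\beta_1+1}\partial^\beta G$ is a polynomial in $x_1$ and derivatives of $F$. That expression vanishes at $x_1=0$, and its $x_1$-derivative is $x_1^{\beta_1}\partial_1\partial^\beta F$. Cauchy's mean value theorem gives
$$\partial^\beta G(x)=\partial_1\partial^\beta F(\xi,x_2,\dots,x_n)/(\beta_1+1)$$
for some $\xi$ between $0$ and $x_1$. So all derivatives are bounded and extend continuously to $x_1=0$. By the mean value theorem the extensions are the derivatives there. ∎

The smoothness assertion in (3) holds for any definable smooth function on a box. Iterating (2) solves square systems whose Jacobian determinant is a unit of $\mathcal O$.

In the rest of A.1, Noetherian polynomials have coefficients in $K$ and use terms $h_j(\lambda+(z_{i_1},\dots,z_{i_\ell}))$ with $\lambda\in\Lambda$. Their variables range over $\mathfrak m$. A *system* is a finite conjunction of conditions $g=0$ and $g\ne0$ on such polynomials. An *arc* is a tuple $\zeta\in K[[t]]^m$ with $\zeta(0)\in\mathfrak m^m$. A smooth function is evaluated on an arc through its Taylor series at $\zeta(0)$.

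**Lemma 11 (Realization of arcs).** *Let $\Sigma(t,z)$ be a system that may also depend polynomially on $t$. If it has an arc solution, then it has a solution $z\in\mathfrak m^m$ for every sufficiently small $t>0$ in $K$.*

*Proof.* Let $H(z)$ list the chain terms of $\Sigma$, with all $r$ components for each argument tuple. Then $DH=Q(z,H)$ for a polynomial matrix $Q$. Let $I(\zeta)$ be the ideal of functions in $K[t,z,H]$ that vanish on the arc $\zeta$.

*Step 1: a nonsingular arc.* Choose an arc solution $\zeta$ maximizing the rank $d$ over $K((t))$ of the $z$-Jacobian of $I(\zeta)$ at $\zeta$. Suppose $d<m$. After renumbering, some $g_1,\dots,g_d\in I(\zeta)$ have a minor $\Delta$ in $z_1,\dots,z_d$ for which $\Delta(\zeta)$ has finite order $e$. Define the derivation
$$\delta g=\det\frac{\partial(g_1,\dots,g_d,g)}{\partial(z_1,\dots,z_{d+1})}.\tag{2}$$
It preserves $I(\zeta)$, because the rank is $d$, and $\delta z_{d+1}=\Delta$. Hence $I(\zeta)$ vanishes on the formal flow $z(s)\in K[[t,s]]^m$ of $\delta$ starting at $\zeta$. Moreover,
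$$z_{d+1}(s)=\zeta_{d+1}+\Delta(\zeta)s+O(s^2).$$
Put $s=t^M\sigma$ with $M>e$. By $t$-adic contraction, some $\sigma\in K[[t]]$ makes $z_{d+1}(s)$ equal to the truncation of $\zeta_{d+1}$ modulo $t^{M+e}$. For large $M$, the new arc preserves $\Delta\ne0$ and the inequations of $\Sigma$. It also satisfies a new equation $z_{d+1}=\text{polynomial in }t$, which raises the rank. This contradiction shows $d=m$.

*Step 2: a smooth curve.* Choose $g=(g_1,\dots,g_m)$ in $I(\zeta)$ whose Jacobian determinant at $\zeta$ has finite order $e$. Put $M=e+1$ and $L=2M$. Let $\pi\in K[t]^m$ agree with $\zeta$ modulo $t^L$, and let $\bar H$ be the Taylor polynomial of $H$ at $\zeta(0)$ of degree $L$. Substitute
$$z=\pi(t)+t^Mw,\qquad H(z)=\bar H(z)+t^L\eta .$$
By repeated division by $t$, the function $\eta=\eta(t,w)$ is smooth, and $\eta(0,w)=0$. As a polynomial in $(t,w,\eta)$,
$$g=t^MJ(t)w+t^L(\cdots),\qquad\det J=t^eu(t),\quad u(0)\ne0 .$$
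Multiplying by the adjugate of $J$ and dividing by $t^{M+e}$ turns $g=0$ into
$$u(t)w+tP(t,w,\eta)=0\tag{3}$$
with $P$ polynomial. The implicit function theorem gives a smooth definable solution $w(t)$ with $w(0)=0$. The formal solution without constant term is also unique, so $z(t)=\pi(t)+t^Mw(t)$ has Taylor series $\zeta$. The inequations of $\Sigma$ therefore hold for small $t>0$. So far, its equations are only known to be flat along the curve.

*Step 3: flat implies zero.* The matrix $Q(z,\bar H)-D\bar H$ vanishes to order at least $L$ at $\zeta(0)$. Thus $(t^L\eta)'=t^LEz'$ for a polynomial matrix $E(t,w,\eta)$. Equivalently,
$$t\eta'+L\eta=tE\,\big(\pi'+Mt^{M-1}w+t^{M-1}\,tw'\big).$$
Apply $t\,d/dt$ to (3) as well. The result is a linear system for $tw'$ and $t\eta'+L\eta$. Its matrix is invertible at $t=0$, and its right-hand side is divisible by $t$.

Let $(R,\mathfrak n)$ be the localization of $K[t,w,\eta]$ at the origin. Solving the linear system shows that, along the curve, $t\,d/dt$ acts as a $K$-derivation $\mathcal D$ of $R$ with
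$$\mathcal Dt=t,\qquad\mathcal Dw_i\in tR,\qquad\mathcal D\eta_i\in-L\eta_i+tR .$$
Its eigenvalues on $\mathfrak n/\mathfrak n^2$ lie in $\{1,0,-L\}$. Hence its eigenvalues on every $R/\mathfrak n^j$ are standard integers.

Let $I'\subseteq R$ be the ideal of elements that are flat along the curve. It is preserved by $\mathcal D$. By the Artin–Rees lemma, $I'/\mathfrak nI'$ is a subquotient of some $R/\mathfrak n^j$. By Nakayama's lemma, a Jordan basis of $I'/\mathfrak nI'$ lifts to a vector $q$ of generators of $I'$. Then $\mathcal Dq=Cq$, where $C$ is a matrix over $R$ and $C(0)$ has standard integer entries.

Consequently $W=\|q\|^2$ satisfies $tW'\le NW$ along the curve for small $t>0$, for some $N\in\mathbb N$. So $W/t^N$ is nonincreasing and nonnegative. By flatness it tends to $0$ as $t\to0$. Hence $W=0$, and the equations of $\Sigma$, which belong to $I'$, hold for small $t>0$. ∎

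A *substitution* is a tuple of power series without constant terms. Let $\mathcal A_n\subseteq k[[x_1,\dots,x_n]]$ be the smallest family of $k$-algebras that contains the variables and the Taylor series of $h$ at the points of $\Lambda$, and is closed under:

- **(A1)** composition with substitutions from $\mathcal A$;
- **(A2)** exact division by a variable;
- **(A3)** solving $F(x,y)=0$ for $y$, when $F(0)=0\ne\partial_yF(0)$.

By (1), this family is the same for $K$ and $K^*$. It is closed under derivatives, by taking difference quotients. By (A3), it is closed under inverses of units and roots of series with constant term $1$.

**Lemma 12 (Evaluation).** *The series of $\mathcal A$ can be interpreted as functions in $\mathcal S$, compatibly with constants, variables, ring operations, composition and $h$.*

*Proof.* Call $F\in\mathcal S_n$ *described* if, for every arc $\xi$, there is a system $\Sigma(x,y,z)$ with two properties:

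- all its solutions in $\mathfrak m$ satisfy $y=F(x)-F(0)$;
- it has an arc solution with $x=\xi$ and $y=F(\xi)-F(0)$.

Conjoining systems shows that sums, products and compositions of described functions are described. If $EG=F$ with $E,F$ described, then conjoining $E\ne0$ gives a system for $G$ along every arc with $E(\xi)\ne0$.

Let $\mathcal E$ consist of the functions whose derivatives of all orders, including order $0$, are described. It contains the components of $h(\lambda+\cdot)$ and is closed under ring operations and composition.

It is closed under implicit functions. The solution $\phi$ is described by a system for $F$ along $(\xi,\phi(\xi))$, with its output set to zero. The derivatives of $\phi$ are quotients of described functions by units.

It is also closed under the division $G=F/x_1$ of Lemma 10(3). If $\xi_1\ne0$, use the expression for $x_1^{\beta_1+1}\partial^\beta G$. If $\xi_1=0$, add the equation $x_1=0$ and use the formula for $\partial^\beta G$ there.

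Next, a function $F\in\mathcal E$ that is flat at $0$ vanishes identically. Fix $a\in\mathfrak m^n$. By Sup, let $s_0$ be the supremum of those $s\in[0,1]$ for which $\sigma\mapsto F(\sigma a)$ vanishes on $[0,s]$. This function is flat at $s_0$. Take a system for $F$ along $\xi=(s_0+t)a$, and add the equations $x=(s_0+t)a$ and $y=0$. Lemma 11 gives $F((s_0+t)a)=0$ for all small $t>0$. Hence $s_0=1$ and $F(a)=0$.

The Taylor map on $\mathcal E$ is therefore injective. The series over $k$ in its image satisfy (A1)–(A3). For (A2), injectivity shows that formal divisibility by $x_1$ implies vanishing on $x_1=0$. So the image contains $\mathcal A$, and the inverse of the Taylor map is the required interpretation. ∎

### A.2 Monomialization

A subfield $A$ with $k\subseteq A\subseteq K$ is *closed* if it is closed under roots of positive elements and under evaluating $\mathcal A$ on $\mathfrak m_A=\mathfrak m\cap A$. Its value group $v(A)$ is then divisible. Put $\mathcal O_A=\mathcal O\cap A$.

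A tuple $a\in\mathfrak m_A^n$ is *minimal* if it is not $\rho(a')$ for a shorter tuple $a'$ from $\mathfrak m_A$ and a substitution $\rho$ from $\mathcal A$. Its entries are then nonzero, and its subtuples are minimal.

A series is *normal* if it is a monomial times a unit. Factors of normal series are normal. If two normal series have a normal or zero difference, one divides the other [BM88, Lemma 4.7].

**Lemma 13.** *Let $a\in\mathfrak m_A^n$ be minimal and $0\ne F\in\mathcal A_n$. Then $a=\rho(a')$ for some $a'\in\mathfrak m_A^n$ and some substitution $\rho$ from $\mathcal A$ such that $F\circ\rho$ is normal.*

*Proof.* Any such $a'$ is again minimal. Induct on $n$, the case $n=0$ being trivial. Write the variables as $(x,y)$ and the point as $(a,b)$. After a linear change of coordinates, $F(0,y)\ne0$.

We treat more generally a normal series in $x$ times a series $G$ for which $G(0,y)$ has finite order $d$, by induction on $d$. The case $d=0$ is clear. For $d>0$, translate $y$ by the solution of $\partial_y^{d-1}G=0$. This gives
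$$G=\sum_{j\le d-2}g_j(x)y^j+y^dE(x,y),\qquad g_j(0)=0,\quad E(0)\ne0.\tag{4}$$
If all $g_j$ vanish, we are done. Otherwise apply the induction on $n$ to the product of the normal prefactor, the nonzero $g_j^{d!/(d-j)}$ and their nonzero differences. Then substitute $x_i\mapsto\pm x_i^{d!}$. Each nonzero $g_j$ is now $x^{(d-j)\alpha_j}$ times a unit, and the nonzero vectors $\alpha_j\in\mathbb N^{n-1}$ have a componentwise least member $\alpha$. Choose $i$ with $\alpha_i>0$.

If $a_i/b\in\mathfrak m$, the substitution $x_i\mapsto x_iy$ makes $G$ equal to $y^d$ times a unit.

Otherwise $b/a_i\in\lambda+\mathfrak m$ for some $\lambda\in k$. Substitute $y\mapsto x_i(\lambda+y)$ and factor out $x_i^d$. At $x=0$, the remaining series is a polynomial of degree $d$ in $\lambda+y$ with no term of degree $d-1$. Its order in $y$ is less than $d$ unless $\lambda=0$ and all its lower coefficients vanish. In that exceptional case, (4) persists and $|\alpha|$ decreases, which can happen only finitely often. ∎

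**Charts.** By Lemma 13, evaluation at a minimal tuple embeds $\mathcal A_n$ in $\mathcal O_A$. Call the image a *chart*. Every finite subset of $\mathcal O_A$ lies in a chart: take a shortest tuple from which its infinitesimal parts arise by substitution. Applying Lemma 13 to a product makes finitely many given nonzero elements normal in a larger chart.

Inclusions of charts are given by unique substitutions, so they extend to the full formal power series rings. Let $\hat A$ be the direct limit of those rings. It is a local domain containing $\mathcal O_A$, and the elements of $\mathfrak m_A$ are nonunits. Hence $A\cap\hat A=\mathcal O_A$ inside its fraction field. Every formal series over $k$ can be evaluated on $\mathfrak m_A$, with values in $\hat A$.

### A.3 Extending Isomorphisms

Take ultrapowers of $K$ and $K^*$ over a nonprincipal ultrafilter on $\mathbb N$, with predicates for $k$ and $\Lambda$. The hypotheses of Theorem 2 are preserved, so we may assume that both valued fields are $\aleph_1$-saturated.

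An isomorphism of ordered fields between closed subfields of $K$ and $K^*$ is *good* if it fixes $k$, commutes with $\mathcal A$, and its domain has a value group of finite dimension over $\mathbb Q$.

**Lemma 14 (Extension).** *Let $A\to A^*$ be good and $b\in K\setminus A$. There is a good extension whose domain contains $b$. If $b>0$ and $v(b)\notin v(A)$, it can send $b$ to any $b^*>0$ whose valuation realizes the corresponding cut. Its value group is then $v(A)+\mathbb Qv(b)$.*

*Proof.* Identify $A$ with $A^*$. In each case below we define a set $C\subseteq K$ containing $b$, a nonempty counterpart $C^*\subseteq K^*$, and a ring $\mathcal F$ of expressions in $y$. We show that each expression agrees on both sets with a *normal form*
$$\mu\cdot E(\cdots),\qquad E\in\mathcal A,\quad E(0)=1 .$$
Here $\mu$ is an element of $A$ in Case 1, and a monomial $\alpha y^q$ in Case 2.

This suffices. The sign of an expression, and whether it is infinitesimal, depend only on $\mu$ and are the same on $C$ and $C^*$. Normal forms give inverses, roots and closure under $\mathcal A$. So for $b^*\in C^*$, the map $F(b)\mapsto F(b^*)$, for $F\in\mathcal F$, is a good isomorphism with the stated value group.

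**Case 1: $v(b-c)\in v(A)$ for all $c\in A$.** The balls $c+e\mathfrak m$ containing $b$, with $c\in A$ and $e\in A^\times$, form a countable chain. Let $C$ be their intersection. Saturation makes $C^*$ nonempty. Let $\mathcal F$ consist of the expressions
$$\alpha F(a,z),\qquad z=(y-c)/e,$$
where $\alpha\in A$, $F\in\mathcal A$, $a$ is a tuple from $\mathfrak m_A$, and $c+e\mathfrak m$ is one of these balls. Any two expressions can be rewritten on the smaller ball, so $\mathcal F$ is a ring.

Write $F=\sum F_j(x)z^j$. Finitely many $F_j$ generate the ideal of all of them. If these vanish at $a$, then $F(a,z)$ is the zero series in a chart containing $a$. Otherwise let $\mu$ be the largest of their values in absolute value. Take a chart containing $a$ and their quotients by $\mu$, in which $\mu$ is normal. By (A2), $F(a,z)=\mu G(a',z)$ with $G\in\mathcal A$ and $G(0,z)\ne0$.

Induct on the order $d$ of $G(0,z)$. If $d=0$, this is a normal form. Otherwise move the center of the ball so that $G$ has the form (4). At $y=b$ we have $z=w(1+z')$ for some nonzero $w\in\mathfrak m_A$ and some $z'\in\mathfrak m$. This defines a smaller ball with coordinate $z'$.

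Divide by the largest in absolute value of $w^d$ and the $g_j(a')w^j$. Use $w$ and the infinitesimal parts of the quotients as further arguments from $\mathfrak m_A$. When all arguments other than $z'$ are zero, the resulting series is a nonzero polynomial in $1+z'$ of degree at most $d$, with no term of degree $d-1$. Its order in $z'$ is less than $d$, which completes the induction.

**Case 2: $v(b-c)\notin v(A)$ for some $c\in A$.** Replace $b$ by $|b-c|$. Let $C$ and $C^*$ consist of the positive elements whose valuations realize the cut of $v(b)$ in $v(A)$. Saturation makes $C^*$ nonempty.

A *monomial* is $\alpha y^q$ with $\alpha\in A$ and $q\in\mathbb Q$. It is *small* if it is infinitesimal at $b$, equivalently on all of $C$ and $C^*$. Let $\mathcal F$ consist of monomials times expressions $F(X)$, where $F\in\mathcal A_n$ and the $X_i=\alpha_iy^{q_i}$ are small. This is a ring.

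It remains to put $F(X)$ in normal form. We may assume that all $\alpha_i\ne0$ and, after taking a root of $y$, that all $q_i\in\mathbb Z$. If $A=k$, then $F(X)$ is a series in $y$ or in $1/y$, and (A2) suffices.

Assume $A\ne k$. Then any finite set of small monomials is also infinitesimal at some positive point of $A$. Call a positive $y\in A$ *admissible* if $X(y)\in\mathfrak m^n$. Rescale so that $1$ is admissible.

*Step 1: finitely many weights.* Give $x_i$ weight $q_i$, and decompose $F=\sum_qF_q$ by weight. The $F_q$ need not belong to $\mathcal A$. However, the ideal $J\subseteq k[[x]]$ that they generate is also generated by the series
$$\Big(\sum_i q_ix_i\partial_i\Big)^jF\in\mathcal A\qquad(j\ge0).$$
Indeed, this holds modulo each power of the maximal ideal by diagonalization, and ideals are closed in the adic topology.

Choose a finite set $S$ such that the $F_q$ with $q\in S$ generate $J$. Every other $F_{q'}$ is a combination of these with coefficients of weight $q'-q\ne0$. Such coefficients have no constant term. Therefore
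$$F=\sum_{q\in S}E_qF_q,\qquad E_q(0)=1.\tag{5}$$
Put $c_q=F_q(\alpha)\in\hat A$. For admissible $y$, homogeneity gives $F_q(X(y))=y^qc_q$. For $q\in S$, these elements generate the same ideal of $\hat A$ as finitely many elements of $\mathcal O_A$. That ideal thus has a single generator in $\mathcal O_A$.

Call $q\in S$ *tame* if $c_q$ is some $b_q\in A^\times$ times a unit of $\hat A$. Since $\hat A$ is a local domain, either all $c_q$ with $q\in S$ vanish, or for every admissible $y$ the ideal is generated by a tame term $y^qc_q$.

*Step 2: one dominant weight.* Suppose the $c_q$ do not all vanish. Let $q_0$ be the tame index minimizing $v(b_qb^q)$. It is unique because $v(b)\notin v(A)$. We claim that for each $q\in S\setminus\{q_0\}$ with $c_q\neq0$, there is $e_q\in A$ such that
$$c_q/c_{q_0}\in e_q\hat A\quad\text{and}\quad e_qy^{q-q_0}\text{ is small}.\tag{6}$$
For tame $q$, take $e_q=b_q/b_{q_0}$.

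Let $q$ be not tame. Let $Y$ be the set of admissible points at which $q_0$ is the unique minimizing tame index. Then $v(Y)$ is the nonempty trace on $v(A)$ of an open interval around $v(b)$ with endpoints in $v(A)\cup\{\pm\infty\}$. By Step 1,
$$c_q/c_{q_0}\in y^{q_0-q}\hat A\qquad(y\in Y).$$
If $v(Y)$ has points on both sides of $v(b)$, one of these choices of $y$ gives (6). Otherwise there are two possibilities.

The first is that $v(b)$ lies beyond all of $v(A)$. Then the nonzero $q_i$ have the same sign. So $F_q$ is a polynomial in the variables of nonzero weight, with coefficients in $\mathcal A$. Thus $c_q\in\mathcal O_A$, contrary to the choice of $q$.

The second is that no element of $v(A)$ separates $v(b)$ from an endpoint of the interval. Since $v(A)$ has finite dimension, we can choose $\epsilon\in\mathfrak m_A$ whose valuation lies in the least positive archimedean class.

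Any $c\in\hat A$ outside $A^\times\hat A^\times$ lies in $\epsilon^N\hat A$ for all $N$. To see this, truncate its series in a chart to write $c=\tau+\tau'$, with $\tau\in\mathcal O_A$ and $\tau'\in\epsilon^{N+1}\hat A$. If $\tau\notin\epsilon^N\mathcal O_A$, then $c$ would be $\tau$ times a unit.

Now choose $y\in Y$ with $|v(y)-v(b)|<v(\epsilon)$, and apply this observation to $y^{q-q_0}c_q/c_{q_0}$. It gives (6) with $e_q=y^{q_0-q}\epsilon^{|q-q_0|}$.

*Step 3: a chart for $b$.* Let $\mathcal M$ consist of the $X_i$ and the small monomials in (6). If all their exponents are zero, there is nothing to prove.

Suppose exponents of both signs occur. Choose positive $y_1,y_2\in A$ such that $u=y/y_2$ and $w=y_1/y$ are small and every nonconstant member of $\mathcal M$ is $\kappa u^j$ or $\kappa w^j$, with $\kappa\in\mathcal O_A$ and $j>0$. For example, take the nearest points on either side of $b$ at which some member has absolute value $1$.

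Take a chart, with coordinates $a$, in which the finitely many relations above hold and the nonzero constants involved, or their inverses, are normal. In particular, $uw=y_1/y_2$ is a unit times a product $a_{i_1}\cdots a_{i_N}$. For some $j$, the valuation of $u$ at $b$ lies strictly between those of $a_{i_1}\cdots a_{i_{j-1}}$ and $a_{i_1}\cdots a_{i_j}$. Then
$$u'=u/(a_{i_1}\cdots a_{i_{j-1}}),\qquad w'=a_{i_j}/u'$$
are small monomials. Replace the chart variable $x_{i_j}$ by the product of two new variables $u',w'$. This substitution is injective on formal series, and it represents $u$ and $w$ by normal series without constant term.

If only one sign of exponent occurs, simply adjoin $u$, or $w$, as a new variable.

In either situation, every member of $\mathcal M$ is now a series in $\mathcal A$ without constant term, whose arguments are small monomials. In the fraction field of the new power series ring, homogeneity gives $F_q(X)=y^qc_q$.

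If all $c_q$ with $q\in S$ vanish, (5) gives $F(X)=0$. Otherwise (5) and (6) show that $F(X)$ is $y^{q_0}b_{q_0}$ times a unit. It is therefore a Laurent monomial in the new variables times a unit. Being a power series, it is normal. Since $F(X)\in\mathcal A$, its unit factor belongs to $\mathcal A$ by (A2). Evaluating this formal identity on $C$ and $C^*$ gives the normal form. ∎

**Proof of Theorem 2.** Closed subfields are substructures for the restricted function $h$, and good isomorphisms preserve it. By Lemma 14 and symmetry, good isomorphisms form a back-and-forth system. Hence they preserve all first-order formulas. Apply Lemma 14 to the identity on $k$, with $b=\gamma$ and $b^*=\gamma^*$. ∎

## B Proofs of Completeness and Stability

### B.1 Proofs for Completeness

**Lemma 15 (Standard parts).** *Let $K$ be a model of $T+\mathrm{Init}$ with frame $\mathbb R$. For real $\lambda\in U$, the value $h^K(\lambda)$ is infinitesimally close to $h^{\mathbb R}(\lambda)$.*

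*Proof.* The real function is bounded on the segment from $a_0$ to $\lambda$. The argument of Lemma 10(1) therefore gives a positive real step length with the following property: if the claim holds at a point of the segment, then $h^K$ has a real bound during the next step. By Taylor's theorem, its standard part solves (1) along that step. By uniqueness it is the real solution. Finitely many steps reach $\lambda$. ∎

**Proof of Theorem 3.** Soundness is immediate. For completeness, let $K$ be a model of $T+\mathrm{Init}+\mathrm{Id}$. We may take $K$ to be $\aleph_1$-saturated. A maximal subfield of its finite elements is then a frame isomorphic to $\mathbb R$, although it need not be closed under $h$.

We first show that every Noetherian polynomial $G$ over $\mathbb Q$ with a real zero has a zero in $K$. Choose a real zero $\zeta$ maximizing the Jacobian rank $d$ of the ideal of Noetherian polynomials over $\mathbb Q$ that vanish at $\zeta$. Only the chain terms of $G$, with all $r$ components, are used here.

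If $d<m$, the derivation (2) preserves this ideal. By analyticity, its real trajectory through $\zeta$ stays in the zero set of the ideal. Along it, $z_{d+1}$ takes a rational value at points arbitrarily near $\zeta$, where the rank is larger. So $d=m$.

Thus $\zeta$ is a nonsingular zero of a square system $g_1,\dots,g_m$. By Lemmas 15 and 10(2), this system has a zero $z\in\zeta+\mathfrak m^m$ in $K$. For a small rational box around $\zeta$, the implication from $g_1=\dots=g_m=0$ to $G=0$ is an identity. Hence $G(z)=0$.

Auxiliary variables and sums of squares express any finite part of the diagram of $(\mathbb R,h|_U)$ by one such equation. By compactness, an elementary extension of $K$ therefore contains $(\mathbb R,h|_U)$ as a substructure and has infinite elements. This copy of $\mathbb R$ is a frame.

Apply Theorem 2 to that extension and a nonprincipal ultrapower of $(\mathbb R,h)$, with $\Lambda=B(\mathbb R)$. In both models $B\subseteq\Lambda+\mathfrak m^\ell$, so they satisfy the same bounded sentences. Gödel's completeness theorem finishes the proof. ∎

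**Proof of Theorem 4.** The preceding proof used Id only to transfer zeros to $K$. Giving separate variables to exponential and trigonometric arguments, it suffices to transfer zeros of
$$G\in\mathbb Q[x,y,e^x,\cos y,\sin y].$$
The theory $T+\mathrm{Init}$ proves the addition laws and $\cos^2+\sin^2=1$, by differentiation.

Suppose transfer fails, and take a counterexample with the least total number $m$ of variables. At every real zero, the $x_i$ are linearly independent over $\mathbb Q$, and so are the $y_j$. Otherwise we could write them as integer combinations of fewer reals, and the addition laws would give a smaller counterexample.

As above, take a real zero $\zeta=(x,y)$ that is a nonsingular zero of some $g_1,\dots,g_m$ in the same ring. At the point $p=(x,y,e^x,\cos y,\sin y)$, the polynomials $g_i$ and the circle equations define a smooth variety of dimension $m$. Schanuel's conjecture, applied to $(x,\sqrt{-1}\,y)$, gives $\operatorname{trdeg}\mathbb Q(p)\ge m$. So $p$ is a generic point of a component of this variety over $\mathbb Q$.

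Hence $qG$ belongs to the ideal of those equations, for some rational polynomial $q$ with $q(p)\ne0$. At the zero of the $g_i$ in $\zeta+\mathfrak m^m$, the value of $q$ is nonzero by Lemma 15. Thus $G$ vanishes there, a contradiction. ∎

**Proof of Theorem 5.** Regard $c$ and $\gamma$ as constants. Let $T'$ extend $T$ by $a^i\in U$, by $\gamma>0$, and by the axioms
$$q(p)\ne0\to\gamma\,|q'(p)|<|q(p)|\tag{7}$$
for all integer polynomials $q,q'$.

In a model of $T'$, let $\mathcal O$ be the convex hull of $\mathbb Q(p)$. Then $\gamma\in\mathfrak m$. A maximal subfield $k$ of $\mathcal O$ containing $\mathbb Q(p)$ is real closed and maps onto the residue field, so it is a frame.

Take two models in which every integer polynomial has the same sign at $p$. By Tarski's theorem, their frames with $p$ named are elementarily equivalent. By the Keisler–Shelah theorem [She71], those frames have isomorphic ultrapowers. Taking the corresponding ultrapowers of the models gives a common frame and a common $p$. Theorem 2, with $\Lambda=\{a^1,\dots,a^s\}$, shows that the models agree on $\varphi^\gamma$.

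By compactness, $T'\vdash\varphi^\gamma\leftrightarrow\Theta(p)$ for some quantifier-free polynomial formula $\Theta$. Since $T'$ is recursive, proof search finds $\Theta$ and a proof. That proof uses finitely many instances of (7). Let $\varrho(p)$ be the minimum of $1$ and those quotients $|q(p)/q'(p)|$ from these instances whose numerator and denominator are both nonzero. ∎

**Proof of Corollary 6.** The structure $(K,e)$ is o-minimal, by results of Fornasiero, Servi and Hieronymi; see [BG26, Theorem 4.9]. By the addition law, $e$ is definable from its restriction to $B=[-\frac12,\frac12]$.

Let $K'$ be the elementary extension generated by a positive $\gamma$ that is infinitesimal over $K$. Definable functions have limits at $0^+$ in $K\cup\{\pm\infty\}$, so $K$ is a frame of $K'$. Take $\Lambda=B(K)$ and pass to an ultrapower as in A.3. Lemma 14 gives a closed subfield $A$ containing $\gamma$ with $v(A)=\mathbb Qv(\gamma)$.

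Let $F$ be definable over $K$, and suppose $b=|F(1/\gamma)|\ne0$. If $v(b)\notin v(A)$, Lemma 14 gives a good isomorphism that fixes $A$ and sends $b$ to $2b$. Good isomorphisms preserve formulas, so this is impossible. Hence $|F(1/\gamma)|\le\gamma^{-N}$ for some $N\in\mathbb N$. By o-minimality, the bound holds for all sufficiently large arguments in $K$. ∎

### B.2 Proofs for Stability

**Proof of Theorem 7.** Take the tuples $e(0,c)$ as base points. By continuity, $T$ proves that the arguments of $h$ stay within any prescribed distance of their base points when $x$ is small enough. The radius in (W) can always be decreased. Hence (W) is provably equivalent to each of its localizations with positive radius, and Theorem 5 gives $\Theta_0$. The same argument applies to the premises of $\mathrm{Lyap}_>$ and $\mathrm{Lyap}_{\mathrm E}$.

Put $w_j=\mathcal L^jV$. Treat $x$, $c$ and the chain terms as indeterminates. Then $\mathcal L$ is a derivation of a polynomial ring. By ideal membership tests, compute $N\geq1$ with $w_{N+1}\in(w_1,\dots,w_N)$. All later $w_j$ also belong to this ideal. Define
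$$V_1=V,\qquad V_j=-w_{j-1}w_j\quad(2\le j\le N),$$
and consider
$$\exists\gamma{>}0\,\forall\varepsilon{>}0\,\exists\kappa_1\dots\exists\kappa_N\,\forall x\,\Big(\varepsilon^2\le\|x\|^2\le\gamma^2\to\sum_j\kappa_j\mathcal LV_j<0\Big).\tag{M}$$
This formula is local in the same way as (W). Theorem 5 gives $\Theta_1$ with $T\vdash(\mathrm M)\leftrightarrow\Theta_1$.

For statement 2, assume (W) and (M). Rule $\mathrm{Lyap}_\ge$ proves Stab. Instantiate Stab with the radius $\gamma$ from (M), obtaining a ball of initial states whose solutions stay in the $\gamma$-ball. By SAttr, it remains to prove that they reach every $\varepsilon$-ball. Apply $\mathrm{SP}_c$ with the compact annulus in (M) and the term $-\sum_j\kappa_jV_j$.

For statement 3, assume (W) and AStab over $\mathbb R$. Choose $\gamma$ so that the closed $\gamma$-ball lies in the region of attraction and satisfies the conditions in (W). The functions $w_1,\dots,w_N$ have no common nonzero root in this ball. At such a root all $w_j$ would vanish. By analyticity, $V$ would then keep a positive constant value along a solution tending to the origin.

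Fix $\varepsilon>0$. Let $S_j$ be the part of the annulus on which $w_1=\dots=w_{j-1}=0$, so that $S_{N+1}$ is empty. On $S_j$, the function $\mathcal LV_j$ is nonpositive and has zero set $S_{j+1}$. For $j=1$ this follows from (W), and for $j\geq2$ it follows from $\mathcal LV_j=-w_j^2$ on $S_j$.

Suppose a linear combination $Z$ of $\mathcal LV_{j+1},\dots,\mathcal LV_N$ is negative on $S_{j+1}$. By compactness, $\kappa_j\mathcal LV_j+Z$ is negative on $S_j$ for large $\kappa_j$. Downward induction, starting from $Z=0$ at $j=N$, proves (M). ∎

**Proof of Corollary 8.** Sufficiency is Theorem 7(2). Conversely, assume AStab. Solutions starting near the origin stay where $V$ is nonincreasing, and they tend to the origin. So $V\ge0$ at their initial states. Equality forces $V$ to be constant along the solution. The solution is then an equilibrium, and hence is the origin. Thus (W) holds, and Theorem 7(1) and (3) give $\Theta_0\wedge\Theta_1$. ∎
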